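# A Sharp NP-Hardness Threshold for Distributionally Robust LQG Control under Distributed Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falconi, Ferrante and Zorzi introduced a state-feedback LQG problem of horizon $N$ in which the noise obeys, at each step, a relative entropy bound with state-dependent radius. They stated that a Riccati recursion with optimized multipliers solves it. We show that their formula is in general only an upper bound, and we characterize equality. The true value function is convex and the optimal feedback is unique, also when the radius depends on the input.

We then determine what polynomial time can achieve. For every $\kappa\ge1$, the Riccati controller costs at most $\exp(O(N\kappa^{-3/2}))$ times the optimum of the problem with radii multiplied by $\kappa$. Hence, for $\alpha,\beta\ge0$, a radius factor $N^\alpha$ and a cost factor $\exp(O(N^\beta))$ are achievable in polynomial time when $3\alpha/2+\beta\ge1$. When $3\alpha/2+\beta<1$, it is NP-hard to compute even the first input of any policy, linear or not, with this guarantee. Hardness holds for time-invariant single-input plants whose dimension grows with $N$.

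*Key words:* Optimal control; Robustness; Relative entropy; Dynamic programming; Computational complexity.

## 1 Introduction

Linear Quadratic Gaussian (LQG) control reduces an optimization over all causal policies to a Riccati equation. Its sensitivity to modelling errors [4] has motivated a long search for robust versions with the same property. Risk-sensitive control [9] is one of them. Another is the distributionally robust problem of Petersen, James and Dupuis [15], where one relative entropy constraint limits the law of the entire noise trajectory. Linear or affine policies are now known to be optimal for several other ambiguity sets that do not depend on the controlled trajectory [14, 17].

Errors in the plant matrices, however, act at every step and grow with the state and the input. To model them, Falconi, Ferrante and Zorzi [5] proposed the D²-LQG problem, which has one relative entropy ball per step, with a radius depending on the current state. Their Theorem 4.1 states that the value is the minimum of a Riccati expression over $N+1$ multipliers, and that the associated linear feedback is optimal. For input-dependent radii they state an upper bound.

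The closest later work is that of Fochesato et al. [6]. It solves the output-feedback problem for independent noises with fixed radii, and gives an approximation scheme for decision-dependent radii. Stagewise multipliers and nonlinear feedback also arise for deterministic disturbances with fixed bounds [13].

Theorem 4.1 of [5] does not hold as stated. Its induction step moves the minimum over the future multipliers outside an expectation, which only gives an inequality. The purpose of this paper is to replace that theorem with the following results, which allow both state- and input-dependent radii.

1. The exact solution is a convex dynamic program with a unique optimal feedback (Theorem 3.1).
2. The Riccati formula is exact if and only if an explicit matrix identity holds (Theorem 4.1). The identity fails, for instance, in the pendulum example of [5].
3. The Riccati controller nevertheless has a dimension-free guarantee relative to all nonlinear policies facing enlarged radii (Theorem 4.2).
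4. For cost factors $\exp(O(N^\beta))$ with $\beta\ge0$, no polynomial-time method improves the exponents of this guarantee unless P = NP (Theorem 5.1). This is our main result.

Robustness analysis with structured uncertainty is known to be NP-hard, even approximately [3, 7]. Theorem 5.1 concerns synthesis over all causal policies, and its hardness range ends exactly where the Riccati controller succeeds.

The guarantee is proved by correcting the Gaussian least favorable model, which respects the budgets only on average, with rare random jumps. The estimate of their frequency is related to the small-ball estimates used to round semidefinite relaxations [12]. The hardness proof uses a controller that acts only when the uncertain direction is nearly orthogonal to the state. This idea is inspired by the separation between linear and nonlinear feedback of Blanchini and Megretski [1].

Section 2 states the problem and Section 3 solves it exactly. Section 4 analyzes the Riccati controller, Section 5 establishes the threshold, and Section 6 concludes. Auxiliary results are collected in Appendices A–C.

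### Notation

The Euclidean norm is $\|\cdot\|$, and $\|X\|_{L^2}=(\mathbf E\|X\|^2)^{1/2}$. For a square matrix, $|A|$ is the determinant. The standard basis vectors are $e_i$, and $y_+=\max(y,0)$. Relative entropy is $\mathcal R(\tilde f\|f)$. Expectation under $\tilde f$ is $\tilde{\mathbf E}$, and $\mathbf E_t$ is expectation given the information at time $t$.

## 2 Problem formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad t=0,\dots,N,$$
with $x_t\in\mathbf R^n$, $u_t\in\mathbf R^m$ and deterministic $x_0=\bar x_0$. The nominal noise law is $f=\mathcal N(0,V)$ with $V\succ0$, and we put $G=V^{1/2}$. Given numbers $d_t>0$ and arbitrary matrices $E_1,E_2$, let
$$z=E_1x+E_2u,\qquad r_t(x,u)=d_t+\tfrac12\|z\|^2,$$
$$\mathcal B_t^\kappa(x,u)=\{\tilde f:\ \mathcal R(\tilde f\|f)\le\kappa\, r_t(x,u)\},\qquad \kappa\ge1 .$$

A control policy $\pi$ chooses $u_t$ as a Borel function of $x_0,\dots,x_t$. An adversary policy $\gamma$ chooses the conditional law of $v_t$, given the past, in $\mathcal B_t^\kappa(x_t,u_t)$. The cost is
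$$J(\pi,\gamma)=\mathbf E\Big[\sum_{t=0}^N\ell(x_t,u_t)+\tfrac12x_{N+1}^\top Q_{N+1}x_{N+1}\Big],\qquad \ell(x,u)=\tfrac12(x^\top Qx+u^\top Ru).$$

**Assumption 1.** $Q\succeq0$, $R\succ0$, $Q_{N+1}\succ0$ and $\ker A\cap\ker Q=\{0\}$.

This assumption is in force throughout. Its last condition follows from the observability of $(A,Q)$ required in [5].

We write $\mathcal V^\kappa=\inf_\pi\sup_\gamma J(\pi,\gamma)$. The D²-LQG problem is the case $\kappa=1$. For this case we omit the superscript and write $\bar J(\pi)=\sup_\gamma J(\pi,\gamma)$.

**Remark 1.** An inequality $\bar J(\pi)\le\rho\,\mathcal V^\kappa$ compares $\pi$ with the best policy facing radii that are $\kappa$ times larger. For $\kappa=1$ it is an ordinary approximation guarantee.

## 3 Distributionally robust control policy

Set $\mathcal V^\kappa_{N+1}(x)=\frac12x^\top Q_{N+1}x$ and
$$H_t(x,u)=\sup_{\tilde f\in\mathcal B_t^\kappa(x,u)}\tilde{\mathbf E}\,\mathcal V^\kappa_{t+1}(Ax+Bu+v),\qquad \mathcal V^\kappa_t(x)=\inf_u\{\ell(x,u)+H_t(x,u)\}.\tag{1}$$
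Such recursions are standard [16]. Convexity is not automatic here, because the ambiguity set moves with $(x,u)$.

**Theorem 3.1 (Optimal policy).**

(a) The functions $H_t$ and $\mathcal V_t^\kappa$ are convex and grow at most quadratically. The infimum in (1) is attained at a unique point $\pi_t^\star(x)$, which is continuous in $x$ and grows at most linearly.

(b) We have $\mathcal V^\kappa=\mathcal V_0^\kappa(\bar x_0)$, also if both players are restricted to Markov policies. The policy $\pi^\star$ is the only state feedback that is optimal from every initial time and state.

(c) Under $\pi^\star$, the cost is at most $\mathcal V^\kappa$ whenever the state is adapted to a filtration $(\mathcal F_t)$ and the law of $v_t$ given $\mathcal F_t$ lies in $\mathcal B_t^\kappa(x_t,u_t)$.

*Proof.* Suppose that $\mathcal V^\kappa_{t+1}$ is nonnegative, convex and of at most quadratic growth. By Lemma A.1, $H_t$ grows at most quadratically.

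Fix a triple $\iota=(x',u',\tilde f)$ with $\tilde f\in\mathcal B_t^\kappa(x',u')$, and let $(g,w)$ be the pair that Lemma A.1 associates with $\tilde f$. With $z'=E_1x'+E_2u'$, define the affine function
$$s(x,u)=\frac{2d_t+z^\top z'}{2d_t+\|z'\|^2}.$$
Then $s(x',u')=1$, and Cauchy–Schwarz gives $s(x,u)^2r_t(x',u')\le r_t(x,u)$. The law of $g+s(x,u)w$ therefore lies in $\mathcal B_t^\kappa(x,u)$ for every $(x,u)$. Consequently
$$H_\iota(x,u)=\mathbf E\,\mathcal V^\kappa_{t+1}\big(Ax+Bu+g+s(x,u)w\big)$$
is a convex minorant of $H_t$. At $(x',u')$ it equals the expectation under $\tilde f$. Hence $H_t=\sup_\iota H_\iota$ is convex.

The objective in (1) is thus jointly convex and strongly convex in $u$. So $\mathcal V_t^\kappa$ is convex and the minimizer is unique. The inequalities
$$\tfrac12\pi_t^\star(x)^\top R\,\pi_t^\star(x)\le\mathcal V_t^\kappa(x)\le\ell(x,0)+H_t(x,0)$$
give the growth bounds. A unique, locally bounded minimizer of a continuous function is continuous. This proves (a) by backward induction.

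In the situation of (c), we have $\ell(x_t,u_t)+\mathbf E_t\mathcal V^\kappa_{t+1}(x_{t+1})\le\mathcal V_t^\kappa(x_t)$. The cost is therefore at most $\mathcal V_0^\kappa(\bar x_0)$.

Conversely, for $\epsilon>0$ the open sets $\{H_\iota>H_t-\epsilon\}$ cover $\mathbf R^{n+m}$. Extract a countable subcover, and at $(x,u)$ use the law of $g+s(x,u)w$ for the first set containing $(x,u)$. This is a measurable Markov adversary. It forces a cost of at least $\mathcal V_0^\kappa(\bar x_0)-(N+1)\epsilon$ on every control policy, which proves the value formula and (c).

The same adversaries show that a policy starting at $(t,x)$ with input $u$ has worst-case cost at least $\ell(x,u)+H_t(x,u)$. This gives uniqueness. ∎

## 4 Worst performance of the Riccati controller

Let $P_{N+1}=Q_{N+1}$. As long as $\lambda_t>0$ and $P_{t+1}^{-1}\succ V/\lambda_t$, define
$$\Phi_t(x,u)=2\ell(x,u)+\lambda_t\|z\|^2+(Ax+Bu)^\top\big(P_{t+1}^{-1}-V/\lambda_t\big)^{-1}(Ax+Bu),$$
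$$x^\top P_tx=\min_u\Phi_t(x,u)=\Phi_t(x,-K_tx).\tag{2}$$
Assumption 1 gives $P_t\succ0$. Let $\Lambda$ be the open set of $\lambda=(\lambda_0,\dots,\lambda_N)$ for which the recursion is defined. Put
$$\Sigma_t=(I-GP_{t+1}G/\lambda_t)^{-1},\qquad c_t=\tfrac{\lambda_t}2\ln|\Sigma_t|+\lambda_td_t,\qquad W_t(x)=\tfrac12x^\top P_tx+\sum_{s=t}^Nc_s,$$
$$F_t=(I-VP_{t+1}/\lambda_t)^{-1}(A-BK_t),\qquad M_t=GP_{t+1}F_t/\lambda_t,\qquad Z_t=E_1-E_2K_t .$$
Write $W(\lambda)=W_0(\bar x_0)$, and let $\pi^\lambda$ be the policy $u_t=-K_tx_t$.

By Lemma B.1, $W$ has a unique minimizer $\lambda^\star$, and we denote the minimum by $W^\star$. For $E_2=0$, $W^\star$ and $\pi^{\lambda^\star}$ are the value and the policy of [5, Theorem 4.1].

**Theorem 4.1 (Exactness).** For every $\lambda\in\Lambda$ we have $\mathcal V\le\bar J(\pi^\lambda)\le W(\lambda)$. Moreover, $\mathcal V=W^\star$ if and only if, at $\lambda^\star$,
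$$M_t^\top M_t=Z_t^\top Z_t,\qquad t=1,\dots,N.\tag{3}$$
In particular, if $N\ge1$, $E_2=0$ and $\ker E_1\neq\ker A$, then $\mathcal V<W^\star$ for every $\bar x_0$.

**Theorem 4.2 (Guarantee).** For all $N\ge1$ and $\kappa\ge1$,
$$W^\star\le\exp\big(5120\,N\kappa^{-3/2}\big)\,\mathcal V^\kappa .$$
For $\kappa\ge64$ the factor can be replaced by $(1+640\kappa^{-3/2})^N$.

We first record some preliminary facts. Let $f_{x,u}$ be the density proportional to $e^{W_{t+1}(Ax+Bu+v)/\lambda_t}f(v)$. Computing its normalizing constant gives, for every $\tilde f$ of finite relative entropy,
$$\begin{aligned}\ell(x,u)+\tilde{\mathbf E}\,W_{t+1}(Ax+Bu+v)={}&\tfrac12\Phi_t(x,u)+\sum_{s=t}^Nc_s\\&-\lambda_t\big[r_t(x,u)-\mathcal R(\tilde f\|f)\big]-\lambda_t\mathcal R(\tilde f\|f_{x,u}).\end{aligned}\tag{4}$$
For $u=-K_tx$ this density is $f_x=\mathcal N(GM_tx,G\Sigma_tG)$. Its unused budget is
$$\delta_t(x):=r_t(x,-K_tx)-\mathcal R(f_x\|f)=d_t-h_t+\tfrac12\|Z_tx\|^2-\tfrac12\|M_tx\|^2,$$
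where $h_t=\frac12(\operatorname{tr}\Sigma_t-n-\ln|\Sigma_t|)$. Since $F_t=A-BK_t+GM_t$, the resulting closed loop is
$$\xi_{t+1}=F_t\xi_t+G\Sigma_t^{1/2}g_t,\qquad \xi_0=\bar x_0,\tag{5}$$
with independent standard Gaussian vectors $g_t$. Put $\Xi_t=\mathbf E\,\xi_t\xi_t^\top$.

**Lemma 4.1.** At $\lambda^\star$ we have $\mathbf E\,\delta_t(\xi_t)=0$ for all $t$, and the trajectory $(\xi_t,-K_t\xi_t)$ has cost $W^\star$.

*Proof.* Differentiating (2), with the minimizer held fixed, and differentiating $c_t$ gives
$$dP_t=F_t^\top dP_{t+1}F_t+(Z_t^\top Z_t-M_t^\top M_t)\,d\lambda_t,$$
$$dc_t=\tfrac12\operatorname{tr}(G\Sigma_tG\,dP_{t+1})+(d_t-h_t)\,d\lambda_t .$$
Because $\Xi_{t+1}=F_t\Xi_tF_t^\top+G\Sigma_tG$, these identities telescope to $dW=\sum_t\mathbf E\,\delta_t(\xi_t)\,d\lambda_t$. This differential vanishes at $\lambda^\star$. The second claim follows by summing (4) along (5). ∎

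*Proof of Theorem 4.1.* Identity (4) with $u=-K_tx$ gives $\bar J(\pi^\lambda)\le W(\lambda)$ and $\mathcal V_t\le W_t$. For the rest of the section, let $\lambda=\lambda^\star$.

Suppose that $\mathcal V_t(x)=W_t(x)$ at some point $x$. Take a maximizing sequence $\tilde f_k$ for $H_t(x,-K_tx)$. By (4), the three nonnegative quantities
$$\tilde{\mathbf E}_k\big[(W_{t+1}-\mathcal V_{t+1})((A-BK_t)x+v)\big],\qquad r_t-\mathcal R(\tilde f_k\|f),\qquad\mathcal R(\tilde f_k\|f_x)$$
tend to zero. By Pinsker's inequality, $\tilde f_k\to f_x$ in total variation. Hence $\min(1,W_{t+1}-\mathcal V_{t+1})$ has zero expectation under a nondegenerate Gaussian law, and continuity gives $\mathcal V_{t+1}\equiv W_{t+1}$. Lower semicontinuity of relative entropy also gives $\delta_t(x)\ge0$.

If $\mathcal V=W^\star$, forward induction therefore gives $\delta_t\ge0$ everywhere for $t\ge1$. For these $t$, the vector $\xi_t$ has full support and $\mathbf E\,\delta_t(\xi_t)=0$. Thus $\delta_t\equiv0$, which implies (3).

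Conversely, assume (3). For $t\ge1$ the function $\delta_t$ is constant, hence zero by Lemma 4.1. The same lemma gives $\delta_0(\bar x_0)=0$. Suppose that $\mathcal V_{t+1}\equiv W_{t+1}$ and $\delta_t(x)=0$. By (4),
$$\ell(x,u)+H_t(x,u)\le\tfrac12\Phi_t(x,u)+\sum_{s=t}^Nc_s,$$
with equality at $u=-K_tx$. The left side is convex in $u$ by Theorem 3.1. Each of its subgradients at $-K_tx$ is a subgradient of the right side, and so vanishes. Therefore $\pi_t^\star(x)=-K_tx$ and $\mathcal V_t(x)=W_t(x)$. Backward induction gives $\mathcal V=W^\star$.

Finally, if $E_2=0$, then $Z_t=E_1$ and
$$A-BK_t=\big(I+BR^{-1}B^\top(P_{t+1}^{-1}-V/\lambda_t)^{-1}\big)^{-1}A .$$
Thus $\ker M_t=\ker A$, and (3) forces $\ker E_1=\ker A$. ∎

**Remark 2.** In the pendulum example of [5], $A$ is an invertible $4\times4$ matrix and $E_1$ has one row, so $\mathcal V<W^\star$.

Linearity of the optimal feedback also fails. Take a scalar plant with $AB\ne0$ and $E_1=E_2=0$. Applied to the last step alone, the proof gives $\pi^\star_N(x)=-K_Nx$, where $\lambda_N$ solves $d_N=h_N+\frac12M_N^2x^2$. Different values of $x^2$ give different multipliers, and hence different gains.

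The next lemma turns the average relation of Lemma 4.1 into a pathwise one.

**Lemma 4.2.** Let $\kappa\ge64$. There are a filtration $(\mathcal F_t)$ and adapted processes $j_t\ge0$ and $\hat x_t$, with $\hat x_0=\bar x_0$, such that
$$\hat x_{t+1}=F_t\hat x_t+2^{j_t}G\Sigma_t^{1/2}g_t+\varphi_t .\tag{6}$$
The vectors $g_t$ and $\varphi_t$ are $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, they are independent, $g_t$ is standard Gaussian and $\varphi_t$ is centered. Moreover, with $q_t=GP_{t+1}\hat x_{t+1}/\lambda_t$,
$$\mathbf E_t\|q_t\|^2\ge\tfrac2\kappa\big(2d_t+\|Z_t\hat x_t\|^2\big),\qquad\mathbf E\,\hat x_t\hat x_t^\top\preceq(1+640\kappa^{-3/2})^N\,\Xi_t.\tag{7}$$

*Proof.* Put $S_t=\Sigma_t^{1/2}-\Sigma_t^{-1/2}\succ0$, so that $GP_{t+1}G\Sigma_t^{1/2}/\lambda_t=S_t$. For $y>1$ we have $\ln y\le y^{1/2}-y^{-1/2}$ and $y-1-\ln y\le(y^{1/2}-y^{-1/2})^2$. With Lemma 4.1, these give
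$$\ln|\Sigma_t|\le\operatorname{tr}S_t,\qquad 2d_t+\operatorname{tr}(Z_t\Xi_tZ_t^\top)\le\mu_t:=\operatorname{tr}(M_t\Xi_tM_t^\top)+\operatorname{tr}S_t^2.\tag{8}$$
Note that $\mu_t=\mathbf E\|GP_{t+1}\xi_{t+1}/\lambda_t\|^2$. Define
$$D_t(y)=\frac1{\mu_t}\Big[2d_t+\|Z_ty\|^2-\frac\kappa2\big(\|M_ty\|^2+\operatorname{tr}S_t^2\big)\Big].$$

*Construction.* Let $\zeta^0,\zeta^1,\dots$ be independent processes obeying the recursion in (5), started at $\zeta_0^j=\omega_j\bar x_0$. Here $\omega_0=1$, and the $\omega_j$ with $j\ge1$ are independent standard Gaussian scalars. Each $\zeta_t^j$ has second moment $\Xi_t$ and is centered for $j\ge1$. Set
$$\eta^0=\zeta^0,\qquad\eta^j=\tfrac12\eta^{j-1}+\tfrac{\sqrt3}2\zeta^j .$$
Each $\eta^j$ again obeys the recursion in (5), with standard Gaussian innovations.

Let $j_0=0$ and $j_{t+1}=j_t+\Delta_t$. The increment $\Delta_t$ is drawn, using fresh randomness, from the Poisson law with mean $\frac2{3\kappa}D_t(\eta_t^{j_t})_+$. Put $\hat x_t=2^{j_t}\eta_t^{j_t}$. Let $\mathcal F_t$ be generated by $j_0,\dots,j_t$ and the variables $\eta_s^i$ with $s\le t$ and $i\le j_t$.

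Then (6) holds, with $g_t$ the innovation of $\eta^{j_t}$ at time $t$ and
$$\varphi_t=\sum_{i=j_t+1}^{j_{t+1}}\sqrt3\,2^{i-1}\zeta^i_{t+1}.$$
On $\{j_t=j\}$, neither $g_t$ nor the processes $\zeta^i$ with $i>j$ have been used before. This gives the stated conditional laws, together with
$$\mathbf E_t\,\varphi_t\varphi_t^\top=4^{j_t}(\mathbf E_t4^{\Delta_t}-1)\,\Xi_{t+1}.$$

*The pathwise bound.* Write $y=\eta_t^{j_t}$. Since $\mathbf E_t4^{\Delta_t}-1=e^{2D_t(y)_+/\kappa}-1\ge2D_t(y)/\kappa$,
$$\mathbf E_t\|q_t\|^2\ge4^{j_t}\Big(\|M_ty\|^2+\operatorname{tr}S_t^2+\frac2\kappa\mu_tD_t(y)\Big)=\frac2\kappa\,4^{j_t}\big(2d_t+\|Z_ty\|^2\big).$$
This implies the first inequality in (7).

*The moment bound.* Induction in (6) gives $\mathbf E\,\hat x_t\hat x_t^\top=\mathbf E[4^{j_t}]\,\Xi_t$. Since $j_t$ is nondecreasing, it suffices to bound $\mathbf E\,4^{j_{N+1}}$. There is no jump at time $0$, because $D_0(\bar x_0)\le1-\kappa/2<0$ by (8).

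Condition on all the $\zeta^j$ and sum over the possible sequences $(\Delta_1,\dots,\Delta_N)$. A step with $\Delta_t=0$ contributes a factor at most $1$. A step with $\Delta_t=\Delta\ge1$ contributes at most
$$\frac{4^\Delta}{\Delta!}\Big(\frac{2(D_t)_+}{3\kappa}\Big)^\Delta\le\Big(\frac{32}\kappa\Big)^\Delta e^{D_t/12},$$
where $D_t$ is evaluated at $\eta_t^{j_t}$.

For a fixed sequence with $p$ jumps, the levels $j_t$ at the jump times are deterministic and distinct. By Lemma C.1, the product of the $p$ exponentials has expectation at most $(10/\sqrt\kappa)^p$. Also $\sum_{\Delta\ge1}(32/\kappa)^\Delta\le64/\kappa$. Therefore
$$\mathbf E\,4^{j_{N+1}}\le\sum_{p=0}^N\binom Np\Big(\frac{640}{\kappa^{3/2}}\Big)^p=(1+640\kappa^{-3/2})^N.\qquad∎$$

*Proof of Theorem 4.2.* First let $\kappa\ge64$. Control the plant by the policy $\pi^\star$ for the radii $\kappa r_t$, and drive it by
$$v_t=G(g_t+s_tq_t),\qquad s_t=\Big(\frac{\kappa\, r_t(x_t,u_t)}{\mathbf E_t\|q_t\|^2}\Big)^{1/2}.$$

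We check that this noise is admissible. Write $q_t=\bar q_t+2^{j_t}S_tg_t$, where $\bar q_t=M_t\hat x_t+GP_{t+1}\varphi_t/\lambda_t$. Given $\mathcal F_t$ and $\varphi_t$, the vector $G^{-1}v_t$ is Gaussian with mean $s_t\bar q_t$ and covariance $(I+s_t2^{j_t}S_t)^2$. For $y\ge0$ we have $y+y^2/2-\ln(1+y)\le y^2$. Its relative entropy with respect to $\mathcal N(0,I)$ is therefore at most
$$\tfrac12s_t^2\|\bar q_t\|^2+s_t^24^{j_t}\operatorname{tr}S_t^2.$$
By convexity, the law of $v_t$ given $\mathcal F_t$ has relative entropy at most $s_t^2\,\mathbf E_t\|q_t\|^2=\kappa r_t$. Theorem 3.1(c) shows that $(x_t,u_t)$ has cost at most $\mathcal V^\kappa$. The states, inputs and noises are square integrable by Lemma A.1 and the linear growth of $\pi^\star$.

By (7), (8) and Cauchy–Schwarz,
$$\begin{aligned}\mathbf E_t[\hat x_{t+1}^\top P_{t+1}v_t]&=\lambda_t\big(2^{j_t}\operatorname{tr}S_t+s_t\mathbf E_t\|q_t\|^2\big)\\&\ge\lambda_t\Big(\ln|\Sigma_t|+\sqrt{(2d_t+\|z_t\|^2)(2d_t+\|Z_t\hat x_t\|^2)}\Big)\\&\ge2c_t+\lambda_tz_t^\top Z_t\hat x_t.\end{aligned}\tag{9}$$

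Put $\hat u_t=-K_t\hat x_t$. Since $\hat u_t$ minimizes $\Phi_t(\hat x_t,\cdot)$, the bilinear form of $\Phi_t$ at $(\hat x_t,\hat u_t)$ and $(x_t,u_t)$ does not depend on $u_t$. Hence
$$\hat x_t^\top P_tx_t=\hat x_t^\top Qx_t+\hat u_t^\top Ru_t+\lambda_tz_t^\top Z_t\hat x_t+(F_t\hat x_t)^\top P_{t+1}(Ax_t+Bu_t).$$
Combining this with (9) and $\mathbf E_t\hat x_{t+1}=F_t\hat x_t$ gives
$$\hat x_t^\top Qx_t+\hat u_t^\top Ru_t+\mathbf E_t[\hat x_{t+1}^\top P_{t+1}x_{t+1}]\ge\hat x_t^\top P_tx_t+2c_t .$$
Summing over $t$, we obtain
$$\tfrac12\mathbf E\Big[\sum_{t=0}^N(\hat x_t^\top Qx_t+\hat u_t^\top Ru_t)+\hat x_{N+1}^\top Q_{N+1}x_{N+1}\Big]\ge W^\star .$$
Let $\chi=(1+640\kappa^{-3/2})^N$. By (7) and Lemma 4.1, $(\hat x_t,\hat u_t)$ has cost at most $\chi W^\star$. Cauchy–Schwarz now gives $(W^\star)^2\le\chi W^\star\mathcal V^\kappa$, as required.

Now let $1\le\kappa<64$. Denote by primes the optimal Riccati quantities for the radii $r_t/64$, and use the multipliers $\lambda_t=64^{N-t}\lambda'_t$ in the original problem. Backward induction in (2) shows that $\lambda\in\Lambda$, $P_t\preceq64^{N+1-t}P'_t$ and $c_t\le64^{N+1-t}c_t'$. Applying the first part to the primed problem, with factor $64$, yields
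$$W^\star\le64^{N+1}(9/4)^N\,\mathcal V\le e^{10N}\,\mathcal V^\kappa .$$
Since $10\le5120\kappa^{-3/2}$, the proof is complete. ∎

## 5 The computational threshold

In this section the data are rational and the input lists $d_0,\dots,d_N$, with $N\ge1$. We consider two computational tasks.

- A *$(\kappa,\rho)$-bound* is a rational number $U$ with $\mathcal V\le U\le\rho\,\mathcal V^\kappa$.
- A *$(\kappa,\rho)$-input* is a rational vector that is the first input $u_0$ of some policy $\pi$ with $\bar J(\pi)\le\rho\,\mathcal V^\kappa$.

The second task places no restriction on the form or the complexity of the rest of the policy.

**Theorem 5.1 (Threshold).** Fix $\alpha,\beta\ge0$.

(a) Suppose that $\frac32\alpha+\beta\ge1$, and put $\kappa=N^\alpha$ and $\rho=2\exp(5120N^\beta)$. A $(\kappa,\rho)$-bound and a linear policy $\pi$ with $\bar J(\pi)\le\rho\,\mathcal V^\kappa$ can be computed in polynomial time. Neither depends on $\alpha$ or $\beta$.

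(b) Suppose that $\frac32\alpha+\beta<1$. Fix any $c\ge1$, and put $\kappa=cN^\alpha$ and $\rho=\exp(cN^\beta)$. Computing a $(\kappa,\rho)$-bound is NP-hard, and so is computing a $(\kappa,\rho)$-input. This holds for time-invariant plants with $n=2N+3$, $m=1$, $E_2=0$, $Q\succ0$ and $d_t=1$.

We reduce from the two-coloring of 3-uniform hypergraphs, which is NP-complete [11]. An instance is a family of three-element subsets of $\{1,\dots,\nu\}$, with $\nu\ge3$. It is *colorable* if some $p\in\{\pm1\}^\nu$ is nonconstant on every triple.

Fix an integer $k\ge1$. A *test* is a pair $(b,a)$ of vectors in $\mathbf R^\nu$ with
$$a=2e_i-\tau b,\qquad\tau\in\{-1,-1+\tfrac1k,\dots,1\},$$
where $i\in\{1,\dots,\nu\}$ and $b$ is either a basis vector or the indicator vector of a triple containing $i$. There are fewer than $L:=3k\nu^3$ tests. All of them satisfy $\|b\|\le2$ and $\|a\|\le4$.

**Lemma 5.1.** If $p$ is a valid coloring, then $|a^\top p|\ge|b^\top p|=1$ for every test. If the instance is not colorable, then for every $y\in\mathbf R^\nu$ some test satisfies
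$$|b^\top y|\ge\|y\|/\sqrt\nu,\qquad|a^\top y|\le|b^\top y|/(2k).\tag{10}$$

*Proof.* A valid coloring has $|b^\top p|=1$, so $|a^\top p|\ge2-|\tau|\ge1$.

For the second claim, let $y\neq0$ and let $y_j$ be an entry of largest modulus. It suffices to find an allowed pair $(i,b)$ with $|b^\top y|\ge\max(2|y_i|,|y_j|)$. The grid point $\tau$ nearest to $2y_i/b^\top y$ then gives (10).

If some $|y_i|\le|y_j|/2$, take $b=e_j$. Otherwise all entries exceed $|y_j|/2$ in modulus. Their signs are constant on some triple, because the instance is not colorable. Let $b$ be the indicator of this triple, and let $i$ index its entry of least modulus. Then $|b^\top y|\ge3|y_i|>|y_j|$. ∎

**Lemma 5.2.** Let $k,l\ge1$ be integers and put $\varepsilon=2^{-l}$. In time polynomial in $\nu,k,l$, one can construct a plant as in Theorem 5.1(b), with $N=1728\,l\,k^3\nu^4$, such that the following hold for all $1\le\kappa\le k^2$ and all policies $\pi$.

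(i) In all cases, $\bar J(\pi)\ge\frac12\varepsilon^2(1-u_0)^2$ and $\mathcal V^\kappa\le\varepsilon^2$.

(ii) If the instance is colorable, then $\bar J(\pi)\ge\frac12\varepsilon^2(1-u_0)^2+u_0^2/(2\nu)$.

(iii) If it is not colorable, then $\mathcal V^\kappa\le\varepsilon^4$.

*Proof. The plant.* Put $T=576\,l\,\nu k^2$, so that $N=TL$. Divide the times $1,\dots,N$ into $T$ rounds of length $L$. Assign a test $(b_t,a_t)$ to each of the first $L-1$ times of every round, so that all tests occur in every round. Assign $(0,0)$ to the last time of each round.

The state consists of one constant cell and two shift registers of length $N+1$. That is, $A=\operatorname{diag}(1,\mathsf S,\mathsf S)$, where $\mathsf S$ is the down-shift, and $\bar x_0=e_1$. The basis vector $B$ feeds the first cell of the first register.

Let $w_t$ be the component of $v_t$ entering the first cell of the second register. Let $v'_t$ be $v_t$ with this component set to zero. The covariance $V$ is diagonal, with entry $\sigma^2$ for $w_t$ and $\sigma^4$ elsewhere. Here $\sigma=\varepsilon^2N^{-c_0}$, where $c_0$ is a sufficiently large absolute integer.

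If all $v_t'$ vanish, then $x_{N+1}$ lists the number $1$, all the $u_t$ and all the $w_t$. Let $C$ be the matrix that maps this list to $(Y,\varepsilon(1-u_0))$, where
$$Y=e_1u_0+\sum_{t=1}^{N-1}(b_tu_t+a_tw_{t+1})\in\mathbf R^\nu .$$
In general,
$$Cx_{N+1}=\big(Y,\ \varepsilon(1-u_0)\big)+\sum_{t=0}^NCA^{N-t}v'_t.\tag{11}$$
The remaining data are
$$E_1=B^\top/\sigma,\qquad Q=\sigma^2I,\qquad R=\sigma^2,\qquad Q_{N+1}=C^\top C+\sigma^2I .$$
Write $s_t=B^\top x_t$. Then $s_0=0$, $s_{t+1}=u_t+B^\top v'_t$ and $r_t=1+s_t^2/(2\sigma^2)$.

*Lower bounds.* We may assume $\bar J(\pi)<\infty$, so that all variables are square integrable. Under the nominal noise, the last coordinate of (11) has mean $\varepsilon(1-u_0)$. This gives the lower bound in (i).

Suppose that $p$ is a valid coloring. Whenever time $t$ carries a test, let the adversary shift the mean of $w_{t+1}$ to
$$-\frac{b_t^\top p}{a_t^\top p}\,s_{t+1},$$
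and leave the noise otherwise nominal. By Lemma 5.1, the relative entropy is at most $s_{t+1}^2/(2\sigma^2)$, so this is admissible for $\kappa=1$. The $v'_t$ remain centered, and $\mathbf E\,s_{t+1}=\mathbf E\,u_t$. Hence $p^\top\mathbf EY=p_1u_0$, so $\|\mathbf EY\|^2\ge u_0^2/\nu$. Jensen's inequality in (11) proves (ii).

*Noise estimates.* Fix any adversary for a factor $\kappa\le k^2$, and put $\mu=\sqrt n+2k$. Lemma A.1 gives
$$(\mathbf E_tw_t^2)^{1/2}\le k|s_t|+\mu\sigma,\qquad(\mathbf E_t\|v_t'\|^2)^{1/2}\le\sigma(k|s_t|+\mu\sigma).\tag{12}$$
Split $w_{t+1}=w_{t+1}^\circ+w'_{t+1}$, where
$$w_{t+1}^\circ=\frac{k|u_t|}{k|u_t|+k\|v'_t\|+\mu\sigma}\,w_{t+1}.$$
The controller can compute $w^\circ_{t+1}$ at time $t+2$. Since $|s_{t+1}|\le|u_t|+\|v_t'\|$, (12) yields
$$\mathbf E_{t+1}(w^\circ_{t+1})^2\le k^2u_t^2,\qquad\|w'_{t+1}\|_{L^2}\le k\|v'_t\|_{L^2}+\mu\sigma.\tag{13}$$

In the rest of the proof, the constants in $O(\cdot)$ are bounded by a fixed polynomial in $N$ that does not depend on $c_0$. Consider a policy with $\|u_t\|_{L^2}\le1$ for all $t$. For large $c_0$ we have $\sigma(2k+\mu\sigma)\le1$, and induction in (12) gives $\|s_t\|_{L^2}\le2$. Consequently $\|v'_t\|_{L^2}$ and $\|w'_t\|_{L^2}$ are $O(\sigma)$, while $\|x_t\|_{L^2}=O(1)$.

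Let $Y^\circ$ be $Y$ with $w$ replaced by $w^\circ$. Since $\|C\|=O(1)$ and $\|A\|=1$, (11) gives
$$J\le\tfrac34\big(\mathbf E\|Y^\circ\|^2+\varepsilon^2(1-u_0)^2\big)+O(\sigma^2).\tag{14}$$
We choose $c_0$ so that the last term is at most $\varepsilon^4/4$. The zero policy has $Y^\circ=0$, which completes the proof of (i).

*A policy for non-colorable instances.* Take $u_0=1$ and $y_0=e_1$. At the start of round $j=0,\dots,T-1$, find the first time $t$ in the round whose test satisfies (10) for $y=y_j$. Apply
$$u_t=-\frac{b_t^\top y_j}{72k^2}$$
at that time, and zero at the other times of the round. Then set
$$y_{j+1}=y_j+b_tu_t+a_tw^\circ_{t+1}.$$
Because $t$ is not the last time of the round, $y_{j+1}$ is known when the next round starts.

By (10) and (13), the expectation of $\|y_{j+1}\|^2$ given the information at the start of round $j$ is at most
$$\begin{aligned}&\|y_j\|^2-2|u_t||b_t^\top y_j|+2k|u_t||a_t^\top y_j|+(2+4k)^2u_t^2\\&\qquad\le\|y_j\|^2-|u_t||b_t^\top y_j|+36k^2u_t^2\\&\qquad=\|y_j\|^2-\frac{|b_t^\top y_j|^2}{144k^2}\ \le\ \Big(1-\frac1{144\nu k^2}\Big)\|y_j\|^2 .\end{aligned}$$
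In particular, $\|u_t\|_{L^2}\le1$ for all $t$. Moreover $Y^\circ=y_T$, because $w_{t+1}^\circ=0$ whenever $u_t=0$. Thus $\mathbf E\|Y^\circ\|^2\le e^{-4l}\le\varepsilon^4$, and (14) proves (iii). ∎

*Proof of Theorem 5.1.* (a) Lemma B.2 provides $\lambda$ and $U$ with $W(\lambda)\le U\le2W^\star$. By Theorems 4.1 and 4.2,
$$\mathcal V\le\bar J(\pi^\lambda)\le U\le2\exp\big(5120N^{1-3\alpha/2}\big)\mathcal V^\kappa\le\rho\,\mathcal V^\kappa .$$

(b) Choose an integer $h$ with $(\frac32\alpha+\beta)h+8\le h$. Apply Lemma 5.2 with
$$k=\nu^{\lfloor\alpha h/2\rfloor+1},\qquad l=\nu^{\lfloor\beta h\rfloor+1}.$$
Then $N\le1728\,\nu^h$, so the construction takes polynomial time. As $\nu\to\infty$, we have $N^\alpha=o(k^2)$ and $N^\beta+\ln\nu=o(l)$. Hence, for all sufficiently large $\nu$,
$$\kappa\le k^2,\qquad8\nu\rho\,\varepsilon^2<1 .$$

Let $u_0$ be a $(\kappa,\rho)$-input. If the instance is colorable, (i) and (ii) give $u_0^2\le2\nu\rho\varepsilon^2<\frac14$. Otherwise, (i) and (iii) give $(1-u_0)^2\le2\rho\varepsilon^2<\frac14$. The instance is therefore colorable exactly when $u_0<\frac12$.

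Let $U$ be a $(\kappa,\rho)$-bound. If the instance is colorable, minimizing (ii) over $u_0$ gives
$$U\ge\frac{\varepsilon^2}{2(1+\nu\varepsilon^2)}\ge\frac{\varepsilon^2}4.$$
Otherwise, $U\le\rho\varepsilon^4<\varepsilon^2/4$. So $U$ also decides colorability. ∎

The two ends of the threshold line give the following statement.

**Corollary 5.1.** Fix $0<\epsilon<2/3$. It is NP-hard to approximate the D²-LQG value within a factor $\exp(N^{1-\epsilon})$, whereas a factor $\exp(O(N))$ is achievable in polynomial time. A constant cost factor is achievable in polynomial time with $\kappa=N^{2/3}$, and is NP-hard to achieve with $\kappa=N^{2/3-\epsilon}$.

## 6 Conclusions

The D²-LQG problem has a convex value function and a unique optimal feedback, but the Riccati formula gives its value only under condition (3). The Riccati controller has a different optimality property. It attains the line $3\alpha/2+\beta=1$, which for $\alpha,\beta\ge0$ no polynomial-time design can cross unless P = NP.

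Our hard instances have growing dimension and are badly conditioned. The results therefore leave room for better algorithms on plants of fixed dimension or bounded condition numbers. Output feedback is not covered.

## A Relative entropy

**Lemma A.1.** Let $\mathcal R(\tilde f\|f)=r<\infty$. There are jointly distributed vectors $g\sim f$ and $w$ such that $g+w\sim\tilde f$ and, for every real $s$,
$$\mathcal R(\operatorname{law}(g+sw)\,\|\,f)\le s^2r.$$
Moreover, $(\tilde{\mathbf E}\|G^{-1}v\|^2)^{1/2}\le\sqrt n+\sqrt{2r}$.

*Proof.* We use Föllmer's representation [10, Proposition 1, Theorem 2 and Lemma 10]. For a standard Brownian motion $\mathsf b$ and an adapted drift $\mathsf a$, the law of $\mathsf b_1+\int_0^1\mathsf a$ has relative entropy at most $\frac12\mathbf E\int_0^1\|\mathsf a\|^2$ with respect to $\mathcal N(0,I)$. Every law of finite relative entropy has such a representation with equality.

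Represent the law of $G^{-1}v$ in this way, and take $g=G\mathsf b_1$ and $w=G\int_0^1\mathsf a$. The inequality applied to the drift $s\mathsf a$ gives the first claim. The second follows from $\mathbf E\|G^{-1}w\|^2\le2r$ and Minkowski's inequality. ∎

## B Convex optimization of the multipliers

Passing to inverse matrices and reciprocal multipliers is a familiar device in state-feedback synthesis [2].

**Lemma B.1.** In the variables $\theta_t=1/\lambda_t$, the set $\Lambda$ is nonempty and convex, and $W$ is strictly convex with compact sublevel sets.

*Proof.* Choosing $\lambda_N,\lambda_{N-1},\dots$ successively large shows that $\Lambda$ is nonempty.

Suppose that $X_{t+1}=P_{t+1}^{-1}$ is a matrix-concave function of $\theta$ on a convex domain. The condition $X_{t+1}-\theta_tV\succ0$ is then convex. Both $\|z\|^2/\theta_t$ and
$$y^\top(X_{t+1}-\theta_tV)^{-1}y=\max_p\{2p^\top y-p^\top(X_{t+1}-\theta_tV)p\}$$
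are jointly convex in their vector argument and $\theta$. By (2), $x^\top P_tx$ is jointly convex in $(x,\theta)$. Thus $p^\top X_tp=\max_x\{2p^\top x-x^\top P_tx\}$ is concave in $\theta$, which closes the induction. Finally,
$$c_t=\frac{d_t}{\theta_t}+\frac12\int_0^1\operatorname{tr}\big[V(X_{t+1}-s\theta_tV)^{-1}\big]\,ds$$
is convex, and $\sum_td_t/\theta_t$ is strictly convex.

Let $P_t^{\rm LQ}\succ0$ solve the ordinary LQ Riccati recursion, so that $P_t\succeq P_t^{\rm LQ}$. On $\{W\le\tau\}$ we have
$$\underline\lambda_t:=\tfrac1n\operatorname{tr}(P^{\rm LQ}_{t+1}V)\le\lambda_t\le\tau/d_t,\qquad\|\Sigma_t\|\le|\Sigma_t|\le e^{2\tau/\underline\lambda_t}.$$
Backward induction shows that every limit point of this set lies in $\Lambda$. The set is therefore compact. ∎

**Lemma B.2.** For rational data, one can compute in polynomial time a rational $\lambda\in\Lambda$, its gains $K_t$, and a rational $U$ with $W(\lambda)\le U\le2W^\star$.

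*Proof.* We use the following result [8, Section 4.3]. Suppose that a convex body is given by a weak membership oracle, a ball contained in it and a ball containing it. Then weak linear optimization over the body takes time polynomial in the encoding length and in the number of accuracy bits.

Let $\mu\ge2$ be an integer of polynomial bit length that bounds the norms of the data. If $\lambda_t\ge\max(1,2\mu\|P_{t+1}\|)$, then taking $u=0$ in (2) gives $\|P_t\|\le3\mu^2\lambda_t$, and also $c_t\le\lambda_t(n+d_t)$. Hence the box
$$(12\mu^3)^{N+1-t}\le\lambda_t\le2(12\mu^3)^{N+1-t},\qquad t=0,\dots,N,$$
lies in $\Lambda$. On it, $W$ is bounded by a computable number $\bar W$ of polynomial bit length.

By Lemma B.1, the set $\{(\theta,\tau):W\le\tau\le\bar W+1\}$ is a convex body. The box provides an inner ball, and the bounds $\theta_t\le1/\underline\lambda_t$ provide an outer one. Both have polynomial encoding length.

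For rational $\lambda$, the matrix $P_t$ is the Schur complement obtained by eliminating $(u_s,v_s)_{s\ge t}$ from the rational quadratic form
$$\sum_{s=t}^N\big(2\ell(x_s,u_s)+\lambda_s\|z_s\|^2-\lambda_sv_s^\top V^{-1}v_s\big)+x_{N+1}^\top Q_{N+1}x_{N+1}.$$
It therefore has polynomial bit length, and the same argument applies to $P_t^{\rm LQ}$. So we can run (2) and test $\lambda\in\Lambda$ exactly, and evaluate $W$ to any required precision, in polynomial time. This gives the weak membership oracle.

Minimize $\tau$ weakly over the body, and move the result slightly toward the center of the inner ball to make it feasible. Since $W^\star\ge\underline\lambda_Nd_N$, polynomially many accuracy bits ensure $\tau\le2W^\star$. Take $U=\tau$. ∎

## C A Gaussian integral

**Lemma C.1.** In the notation of the proof of Lemma 4.2, for distinct levels $i_1,\dots,i_p$ and arbitrary times $t_1,\dots,t_p\le N$,
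$$\mathbf E\exp\Big(\frac1{12}\sum_{l=1}^pD_{t_l}(\eta_{t_l}^{i_l})\Big)\le\Big(\frac{10}{\sqrt\kappa}\Big)^p .$$

*Proof.* First replace $\omega_0=1$ by an independent standard Gaussian variable. Then $\eta_t^j=L_t\mathsf h^j$, where $L_t$ is deterministic with $L_tL_t^\top=\Xi_t$. The vectors $\mathsf h^j$ are jointly Gaussian and centered, with $\operatorname{Cov}(\mathsf h^i,\mathsf h^j)=2^{-|i-j|}I$.

The Toeplitz matrix $(2^{-|i-j|})$ has symbol $3/(5-4\cos\phi)\in[\frac13,3]$. Hence the covariance $\Gamma$ of $\mathsf h=(\mathsf h^{i_1},\dots,\mathsf h^{i_p})$ satisfies $\frac13I\preceq\Gamma\preceq3I$.

Up to an additive constant, the exponent is $\frac12\mathsf h^\top(\mathsf B-\mathsf A)\mathsf h$. Here $\mathsf A$ and $\mathsf B$ are block diagonal, with blocks
$$\mathsf B_l=\frac{L_t^\top Z_t^\top Z_tL_t}{6\mu_t},\qquad\mathsf A_l=\frac{\kappa L_t^\top M_t^\top M_tL_t}{12\mu_t},\qquad t=t_l .$$
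By (8), $\operatorname{tr}\mathsf B_l\le\frac16$, so $0\prec I-\Gamma^{1/2}\mathsf B\Gamma^{1/2}\preceq I$. For $0\prec X\preceq I$ and $Y\succeq0$ we have $|X+Y|\ge|X|\,|I+Y|$. Therefore
$$\begin{aligned}\mathbf E\,e^{\frac12\mathsf h^\top(\mathsf B-\mathsf A)\mathsf h}&=\big|I+\Gamma^{1/2}(\mathsf A-\mathsf B)\Gamma^{1/2}\big|^{-1/2}\\&\le|I-3\mathsf B|^{-1/2}\,|I+\mathsf A/3|^{-1/2}\le\prod_{l=1}^p\sqrt2\,\big(1+\tfrac13\operatorname{tr}\mathsf A_l\big)^{-1/2}.\end{aligned}$$

For $t=t_l$, put $y=\operatorname{tr}(M_t\Xi_tM_t^\top)/\mu_t\in[0,1]$. The $l$-th additive constant is at most $\frac1{12}-\kappa(1-y)/24$. The full $l$-th factor is thus at most
$$\sqrt2\,e^{1/12}\,e^{-\kappa(1-y)/24}(1+\kappa y/36)^{-1/2}\le\sqrt2\,e^{1/12}(1+\kappa/36)^{-1/2}\le\frac{10}{\sqrt\kappa}.$$

It remains to return to $\omega_0=1$. The exponent is a constant plus a quadratic form in independent standard Gaussian variables, and its exponential is integrable. Its conditional expectation given $\omega_0$ therefore has the form $I_0e^{-\varrho\omega_0^2/2}$, with $I_0>0$ and $\varrho>-1$. The mean of this function is $I_0(1+\varrho)^{-1/2}$. This is at least its value $I_0e^{-\varrho/2}$ at $\omega_0=1$. ∎
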